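# The two-level facets of the quadratic assignment polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.**
A facet of a polytope is two-level if its slack takes only two values on the vertices. The facets found by Billionnet, Elloumi and Faye for the quadratic assignment polytope of order $n$ are two-level, and there are $2^{n+o(n)}$ of them. We determine, up to a factor exponential in $n$, how far such a family can be enlarged: the polytope has $\Theta(n)^{3n}$ two-level facets. The lower bound comes from circular inequalities on three rows, which generalize the inequalities of these authors. We also prove that $\Theta(n)^n$ two-level facets have a slack that is not determined by three lines (rows or columns) of the assignment matrix.

**Key words:** quadratic assignment problem, facets, circular orders, Boolean functions on the symmetric group.

## 1. Introduction, notations

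The quadratic assignment problem asks for a permutation matrix $x$ of order $n$ minimizing

$$\sum_{i,j}q_{ij}x_{ij}+\sum_{i\ne h,\ j\ne k}q_{ij\,hk}\,x_{ij}x_{hk}.$$

When each product is replaced by a variable $y_{ij\,hk}\equiv y_{hk\,ij}$, the $n!$ solutions become the vertices of the quadratic assignment polytope $P_n$.

Billionnet, Elloumi and Faye determine the affine hull of $P_n$ and give the following facets. For distinct rows $i,h,l$, distinct columns $j,k$ and a proper subset $C$ of $B=\{1,\dots,n\}\setminus\{j,k\}$,

$$I_C\equiv\ \sum_{c\in C}y_{ij\,lc}\le y_{ij\,hk}+\sum_{c\in C}\ \sum_{b\in B,\ b\ne c}y_{lc\,hb}.$$

They separate this family in $O(n^6)$ time. Blanchard, Elloumi, Faye and Wicker (2003) use an extension of it for cut generation. Other facets are due to Padberg and Rijal (1996), Jünger and Kaibel (2001), Aurora and Mehta (2014), and Aurora and Tiwary (2020). The last authors observe that the known families are special cases of $\ell(\ell-1)\ge0$, where $\ell$ is an integer linear function of $x$.

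The slack of $I_C$ has two particular features: it takes only the values 0 and 1 on the vertices, and it is determined by three rows of $x$. We call a facet *two-level* if its slack, suitably scaled, has the first feature. The two-level facets known to us from the literature come from functions with $-1\le\ell\le2$, and there are only $2^{O(n)}$ such functions (Lemma 1). We ask how many two-level facets exist, and to what extent the first feature forces the second.

The question also concerns Boolean functions of degree 2 on the symmetric group. Ellis, Friedgut and Pilpel (2011) state that such a function is a sum of mutually exclusive products $x_{ij}x_{hk}$. This would leave $y_{ij\,hk}\ge0$ as the only two-level facets. Filmus (2017) shows that the statement is false. Dafni, Filmus, Lifshitz, Lindzey and Vinyals (2021) prove that these functions have decision trees of bounded depth. This alone cannot give a bound below $2^{n(n-1)}$, since every 0-1 function of two rows has degree at most 2.

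In this paper, after some preliminary results (section 2), we construct $\Theta(n)^{3n}$ two-level facets on three rows, and $\Theta(n)^n$ two-level facets which need more than three lines (section 3). We then prove that both numbers are best possible up to exponential factors (section 4).

The form of our circular inequalities is the three-variable analogue of the Bell inequalities of Collins et al. (2002) and Zohren and Gill (2008). Proposition 2 is a finite relative of the link between 0-1 cocycles and the circle found by Ghys (1987). Our contribution is the facet property for $P_n$ and, mainly, the upper bounds. Their difficulty is that two rows never use the same column, so that a slack is unconstrained on such assignments.

We use the following notations.

Unless stated otherwise, $n$ is sufficiently large and constants are absolute. A quantity is $\Theta(n)^{t}$ if it lies between $(c_1n)^t$ and $(c_2n)^t$ for positive constants $c_1,c_2$. We write $O(n)^t$ for the upper bound alone.

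A *cell* is a couple $e=(i,j)$ and a *line* is a row or a column. Two cells are *compatible* if they have no common line. A *matching* is a set of pairwise compatible cells, and a permutation is a matching of $n$ cells.

A function on the permutations is *linear* (resp. *quadratic*) if it is given by a polynomial of degree at most 1 (resp. 2) in the $x_e$. A non-constant quadratic function $f$ with minimum 0 is the slack of a facet if and only if every quadratic function vanishing on the zeros of $f$ is a multiple of $f$.

For a matching $M$, $f_M$ is the restriction of $f$ to the permutations containing $M$. It is a function on the permutations of the array obtained by deleting the lines of $M$. A zero of $f_M$ is called a zero *through* $M$.

A 0-1 quadratic function is *reduced* if it has a zero through every pair of compatible cells. If a two-level slack $f$ has no zero through $\{e,e'\}$, the facet criterion gives $f=x_ex_{e'}$. So all two-level facets except the non-negativity facets have reduced slacks.

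A *rectangle* $r=(i,i';j,j')$ consists of two rows and two columns. We put

$$r^+=\{(i,j),(i',j')\},\qquad r^-=\{(i,j'),(i',j)\},\qquad D_rf=f_{r^+}-f_{r^-}.$$

A *double rectangle* $(r,s)$ consists of two rectangles without a common line. If $f$ is quadratic, then $D_rf$ is linear and $D_rD_sf$ is a constant. The words "meets" and "avoids" refer to sets of lines.

A function *depends only on* a set $\Gamma$ of lines if its value is determined by the cells of the permutation on these lines. Equivalently, $D_rf=0$ for every $r$ avoiding $\Gamma$.

## 2. Results on linear and quadratic functions

**RESULT 1** (Egerváry 1931; see Schrijver 2003, chapter 17).
Let $\omega$ be a square integer matrix. The minimum weight of a permutation is the maximum of $\sum\pi_i+\sum\pi'_j$ over the integer vectors with $\pi_i+\pi'_j\le\omega_{ij}$. If $\omega\ge0$, the maximum weight is the minimum of the same sum over the non-negative integer vectors with $\pi_i+\pi'_j\ge\omega_{ij}$.

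For a linear function $\ell$, a row $\rho$ and a column $\kappa$, the assignment constraints give

$$\ell=\text{constant}+\sum_{i\ne\rho,\ j\ne\kappa}\big(D_{(i,\rho;j,\kappa)}\ell\big)\,x_{ij}.\tag{1}$$

**LEMMA 1.**
a) For fixed $t$, there are $2^{O(n)}$ linear functions with values in $\{-t,\dots,t\}$.
b) A 0-1 linear function with a zero through every cell is identically zero.

PROOF.
By (1) we can take integer coefficients. The first part of Result 1 gives $\ell=\min\ell+\sum\omega_ex_e$ with integers $\omega_e\ge0$. In case a), the second part shows that $\omega$ is supported by at most $2t$ lines and has entries at most $2t$. In case b), every cell lies in a permutation of weight zero, so $\omega=0$. □

**LEMMA 2.**
Let $n\ge4$ and let $a(u,v)$ be defined for distinct $u,v\in\{1,\dots,n\}$. Call *second difference* a number $a(u,v)-a(u,v')-a(u',v)+a(u',v')$ with four distinct indices. Then $a=a_0+\phi(u)+\psi(v)$, where each value of $a_0$ is a signed sum of at most three second differences. If $a$ is integer, so are $\phi$ and $\psi$.

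PROOF.
The couples $(1,v)$, $(u,2)$, $(2,3)$, $(3,1)$ form a spanning tree of the bipartite graph of couples. Choose $\phi,\psi$ so that $a_0$ vanishes on this tree. Then $a_0(u,v)$ equals the second difference with $(u',v')=(1,2)$ if $u,v\ge3$, with $(1,3)$ if $u=2,v\ge4$, and with $(3,2)$ if $u\ge4,v=1$. Finally $a_0(2,1)-a_0(2,4)+a_0(3,4)$ is a second difference. □

**DEFINITION 1.**
A *cover* of a quadratic function $g$ is a set of lines meeting every double rectangle with $D_rD_sg\ne0$. Given a set $R$ of six rows and six columns, a double rectangle is *anchored* if each of its two rectangles has a row and a column in $R$.

**LEMMA 3.**
Let $g$ be quadratic.
a) Each $D_rD_sg$ is a signed sum of anchored values $D_{r'}D_{s'}g$ with $r'\subseteq r\cup R$ and $s'\subseteq s\cup R$.
b) For $|M|\le n-4$, the lines of a matching $M$ form a cover if and only if $g_M$ is linear.

PROOF.
Let $q(i,h;j,k)$ be the total coefficient of $x_{ij}x_{hk}$. The number $D_rD_sg$ is obtained from $q$ by taking a second difference in $(i,h)$ and a second difference in $(j,k)$.

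a) Choose two rows and two columns of $R$ outside $r\cup s$, one for each of the four indices. Write the difference between two lines as the difference of their differences with the chosen line.

b) If $g_M$ is linear, the lines of $M$ clearly form a cover. For the converse we can suppose $M=\emptyset$. Let $\Delta$ be the second difference map on the space $V$ of functions of two distinct indices. Then $q$ lies in $\ker(\Delta\otimes\Delta)=\ker\Delta\otimes V+V\otimes\ker\Delta$. By Lemma 2, $q$ is a sum of four functions, each independent of one index. Each gives a linear function, by the identity $\sum_{h\ne i}x_{ij}x_{hk}=x_{ij}$ $(k\ne j)$ or its transpose. □

**LEMMA 4.**
Consider three lines, any two of which form a cover of a quadratic function $g$. Call *crossing* a cell lying on two of them. If $r$ avoids the three lines, then $D_rg$ is constant on the permutations without a crossing.

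PROOF.
Apply (1) to $D_rg$, with $\rho,\kappa$ outside the three lines. If $(i,j)$ is not a crossing, then $r$ and $(i,\rho;j,\kappa)$ together contain at most one of these lines. They avoid a cover, so the coefficient of $x_{ij}$ is zero. □

**LEMMA 5.**
Fix $k$ and let $\Gamma$ be a set of at most $k$ lines. Let $\mathcal G$ be a set of 0-1 functions, each with a zero through every cell. Suppose that their differences are linear and depend only on $\Gamma$. Then $|\mathcal G|\le C_kn$, where $C_k$ depends only on $k$.

PROOF.
Choose a set $R$ of $k$ rows and $k$ columns outside $\Gamma$, and fix $g_0\in\mathcal G$. By (1) with $\rho,\kappa\in R$,

$$g-g_0=\gamma_g+\sum_e\omega_g(e)x_e,$$

where $\omega_g$ is supported by $\Gamma$ and all coefficients are integers bounded in terms of $k$. Divide $\mathcal G$ into classes according to $\gamma_g$ and to the values of $\omega_g$ on the cells with both lines in $\Gamma\cup R$. The number of classes is bounded in terms of $k$, so it suffices to consider one class.

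Let $\Omega$ be the set of cells with one line in $\Gamma$ and the other outside $\Gamma\cup R$. Then $|\Omega|\le kn$. Every matching in $\Omega$ extends to a permutation with no other cell in $\Omega$: match the remaining lines of $\Gamma$ with lines of $R$. Hence $\omega_g-\omega_{g'}$ has weight $-1$, $0$ or $1$ on every matching in $\Omega$.

In particular $\omega_g(e)$ takes at most two consecutive values in the class. Let $W_g$ be the set of cells of $\Omega$ where it exceeds its minimum over the class. Then $g-g'=\sum_{W_g}x_e-\sum_{W_{g'}}x_e$, and for $g\ne g'$:

- (i) $W_g\setminus W_{g'}$ does not contain two compatible cells;
- (ii) the symmetric difference of $W_g$ and $W_{g'}$ is not contained in a line.

Indeed, if (ii) fails and, say, $e\in W_g\setminus W_{g'}$, then $g=1$ on every permutation containing $e$.

Consider any subfamily with at least two members. Each cell on which they do not all agree splits it into two parts. Choose a smallest such part $\mathcal S$, and let $e$ be its cell. Properties (i) and (ii) survive complementation in $\Omega$, so we can suppose that $\mathcal S$ consists of the sets containing $e$.

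The members of $\mathcal S$ agree on every cell $e'$ compatible with $e$. Otherwise one of them contains $e'$, and by (i) so does every set of the subfamily outside $\mathcal S$. The sets missing $e'$ would then form a smaller part.

One line of $e$ is outside $\Gamma$ and has at most $k$ cells in $\Omega$. By (ii), distinct members of $\mathcal S$ differ on this line. Thus $|\mathcal S|\le2^k$. After deletion of $\mathcal S$, the remaining sets agree on $e$. Repeating this operation shows that the class has at most $2^kkn+1$ members. □

## 3. Two families of facets

When a function depends only on rows 1, 2, 3, we write it $f(u,v,w)$, where $u,v,w$ are the columns assigned to these rows.

**DEFINITION 2.**
Let $m\ge2$, and regard $0,1,\dots,3m-1$ as positions on a circle. Give the cells $(1,j),(2,j),(3,j)$ positions $\alpha_j,\beta_j,\gamma_j$, congruent respectively to $0,1,2$ modulo 3, so that every position is used. The *circular inequality* is

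$$\sum_{\alpha_j>\beta_k}y_{1j\,2k}+\sum_{\beta_j>\gamma_k}y_{2j\,3k}+\sum_{\gamma_j>\alpha_k}y_{3j\,1k}\ \ge\ 1,\tag{2}$$

where $j\ne k$ in all the sums.

**PROPOSITION 1.**
Inequality (2) is valid and its slack is 0-1. Up to renumbering the rows, every $I_C$ with $C\ne\emptyset$ has the slack of a circular inequality with $m=2$.

PROOF.
The left member of (2) counts the descents of the cyclic sequence $\alpha_u,\beta_v,\gamma_w$. It equals 1 if these positions come in this order round the circle, and 2 otherwise.

Put $U=x_{ij}$, $V=x_{hj}+x_{hk}$ and $W=\sum_{c\in C}x_{lc}$. The slack of $I_C$ is $UV+W-UW-VW$, which equals 1 if $U=V\ne W$ and 0 otherwise. Take $(i,h,l)=(1,2,3)$. Let $\alpha$ be 0 on $j$ and 3 elsewhere, let $\beta$ be 4 on $\{j,k\}$ and 1 elsewhere, and let $\gamma$ be 5 on $C$ and 2 elsewhere. The only triples with two descents are $(0,4,2)$ and $(3,1,5)$, as required. □

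**THEOREM 1.**
If every position is given to at least seven cells, then (2) induces a facet of $P_n$. These inequalities give at least $(cn)^{3n}$ distinct facets, for a constant $c>0$.

PROOF.
Let $f$ be the slack and let $g$ be a quadratic function vanishing on the zeros of $f$.

a) If $M$ consists of two compatible cells in consecutive positions, then $f_M=0$, hence $g_M=0$. Such an $M$ exists in any two of the three rows, avoiding any four given columns. So any two of these rows form a cover of $g$.

If $r$ avoids the three rows, $D_rg$ is constant by Lemma 4. Choosing $M$ to avoid $r$ shows that the constant is zero. Thus $g=g(u,v,w)$.

b) We have $f=1$ exactly when the three gaps between the positions are congruent to 2 modulo 3. Say that two such triples of positions *interlace* if they alternate round the circle and all six gaps are congruent to 1.

Take cells at these six positions, in six distinct columns. They give eight triples $(u,v,w)$. The alternating sum of $g$ over these triples is zero, because a second difference in $(u,v)$ is a number $D_rD_sg$ and does not depend on $w$. Only the two interlacing triples have $f=1$, and their signs are opposite. So $g$ has the same value on both.

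c) Let two triples of cells with $f=1$ have the same positions $(p_1,p_2,p_3)$, listed in circular order. These positions interlace $(p_1-1,p_1+1,p_2+1)$. Choose cells at the latter positions, one at a time. Each must avoid the columns of the at most four given cells in the other two rows, and of the at most two cells already chosen. This is possible with seven candidates. By b), $g$ depends only on the positions.

Next, $(p_1-1,p_1+1,p_2+1)$ interlaces $(p_1-2,p_1,p_1+2)$, and every $(p-2,p,p+2)$ interlaces $(p-1,p+1,p+3)$. Hence $g$ is constant on $\{f=1\}$ and is a multiple of $f$.

d) Two compatible cells of the three rows force $f=0$ if and only if their positions are consecutive. So $f$ determines the positions up to the $m$ rotations by multiples of 3. For $m=\lfloor n/7\rfloor$ we obtain at least $\frac1m\big((7m)!/(7!)^m\big)^3\ge(cn)^{3n}$ facets. □

The circular facets are exactly those whose 0-1 property does not rely on the columns being distinct.

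**PROPOSITION 2.**
A two-level facet other than non-negativity is induced by an inequality (2) if and only if its slack can be written $a(u,v)+b(v,w)+c(u,w)$, where $a,b,c$ are integer and the sum is 0 or 1 for all $u,v,w$, distinct or not.

PROOF.
Necessity follows from the proof of Proposition 1. Conversely, let $f$ denote the sum. If $f(j,j,w)=1$ for all $w$, decrease $a(j,j)$ by 1, and proceed likewise with $b$ and $c$. Since the slack is reduced, every choice of two coordinates then extends to a zero.

Put $\theta_u=-\frac1n\sum_wc(u,w)$ and $\eta_v=\frac1n\sum_wb(v,w)$. Averaging over $w$ gives $0\le a(u,v)-\theta_u+\eta_v<1$, so $a(u,v)=\lceil\theta_u-\eta_v\rceil$. Place $(1,u)$ at $\theta_u-\epsilon$ and $(2,v)$ at $\eta_v$ on $\mathbb R/\mathbb Z$, with $\epsilon>0$ small.

For fixed $w$ we have $f=\lceil\theta'_u-\eta'_v\rceil$, where $\theta'_u=\theta_u+c(u,w)$ and $\eta'_v=\eta_v-b(v,w)$. Each $u$ and each $v$ occurs in a zero. So all these numbers lie in $[\min\theta',\max\eta']$, and this interval has length less than 1 because $f\ge0$. Place $(3,w)$ in the middle of the complementary arc.

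Now $f=0$ exactly when the cells of rows 1, 2, 3 come in this circular order. Since every pair extends to a zero, the maximal runs of cells from one row follow the order $1,2,3,1,2,3,\dots$. Number these runs to obtain the positions. We have $m\ge2$ because $f\ne0$. □

**DEFINITION 3.**
For each column $k\ge3$, choose a line $\lambda(k)$ which is either a column $j\notin\{1,2,k\}$ or a row $i\ge4$. Put $E_k=\{(1,j),(2,j)\}$ in the first case and $E_k=\{(i,1),(i,2)\}$ in the second. Define

$$J_\lambda\equiv\ y_{11\,22}+y_{12\,21}+x_{31}+x_{32}+\sum_{k\ge3}\ \sum_{e\in E_k}y_{3k\,e}\le1 .$$

No permutation gives the value 1 to two of the terms. So $J_\lambda$ is valid and its slack is 0-1.

**THEOREM 2.**
Let $n\ge10$. Suppose that $\lambda$ takes at least four different rows as values, and that there are four disjoint pairs of columns of the form $\{k,\lambda(k)\}$. Then $J_\lambda$ induces a facet, and no three lines determine its slack. This gives at least $(2n-6)^{n-10}$ distinct facets.

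PROOF.
Let $f$ be the slack and let $g$ be a quadratic function vanishing on its zeros.

a) Suppose that $(r,s)$ avoids row 3 and $D_rD_sg\ne0$. As $g_{(3,1)}=g_{(3,2)}=0$, it contains columns 1 and 2. Its other two columns avoid one of the four pairs, say $\{k,j\}$ with $j=\lambda(k)$. As $g$ vanishes through $\{(3,k),(1,j)\}$ and through $\{(3,k),(2,j)\}$, it also contains rows 1 and 2.

Take $R$ outside rows 1, 2, 3 and columns 1, 2. Up to order and orientation, the anchored double rectangles that avoid row 3 and can have a non-zero value are

$$\big((1,\rho;1,\kappa),(2,\rho';2,\kappa')\big)\quad\text{and}\quad\big((1,\rho;2,\kappa),(2,\rho';1,\kappa')\big).$$

Changing one line of $R$ adds the value of a double rectangle that misses one of rows 1, 2 or columns 1, 2. So these values are two constants $-\mu,-\mu'$. By Lemma 3a, row 3 is a cover of

$$\tilde g=g+\mu x_{11}x_{22}+\mu'x_{12}x_{21}.$$

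b) For $k\ge3$, the function $\ell_k=\tilde g_{(3,k)}$ is linear and vanishes through each cell of $E_k$. Apply (1) with $\rho,\kappa$ outside the lines of $E_k$. A rectangle $(i,\rho;j,\kappa)$ avoiding $\lambda(k)$ avoids one cell of $E_k$, so its coefficient is zero. Thus $\ell_k$ depends only on $\lambda(k)$.

Each remaining cell of this line is compatible with $\{(1,1),(2,2)\}$ and with $\{(1,2),(2,1)\}$, through which $g=0$. Hence $\mu=\mu'$ and $\ell_k=\mu(1-\sum_{E_k}x_e)$. Therefore $g=\mu f$, and $J_\lambda$ induces a facet.

c) A set $\Gamma$ of three lines omits one of rows 1, 2 or columns 1, 2. Suppose that it omits row 1, the other cases being similar. Choose $k$ so that $j=\lambda(k)$ is a column outside $\Gamma$. Choose also a row $i\ge4$ and a column $j'\notin\{1,2,k,j\}$ outside $\Gamma$. In a permutation containing $(3,k)$, exchanging $(1,j),(i,j')$ for $(1,j'),(i,j)$ changes $f$ from 0 to 1. So $\Gamma$ does not determine $f$.

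d) Let $\lambda(k)$ be column $k+4$ for $3\le k\le6$ and row $k$ for $7\le k\le10$. Each other $\lambda(k)$ has $2n-6$ choices and can be recovered from $f_{(3,k)}$. □

**REMARK 1.**
The inequalities $J_\lambda$, with all their renumberings, can be separated in $O(n^6)$ time, like the $I_C$. Once the three rows and two columns are fixed, the best $\lambda(k)$ is chosen independently for each $k$. This takes constant time per $k$ if we first tabulate the three best columns for each cell and pair of rows, and the three best rows for each cell and pair of columns.

## 4. The number of two-level facets

**LEMMA 6.**
There are $O(n)^n$ reduced functions that are not determined by three lines.

PROOF.
Let $f$ be such a function. If the two lines of a cell $e$ form a cover, then $f_e=0$ by Lemmas 3b and 1b. As $f\ne0$, every cover has at least two lines.

a) *A bounded family that recognizes the small covers.* Let $\mathcal H$ be the set of double rectangles with $D_rD_sf\ne0$. We use the usual search tree for hitting sets, starting from the empty sequence of lines. For a sequence $(L_1,\dots,L_t)$, select a member of $\mathcal H$ avoiding it, if there is one. If $t<4$, extend the sequence by each of the eight lines of that member.

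The selected members form a non-empty family $\mathcal H_0$ of size at most $1+8+\dots+8^4$. Suppose that a set of at most four lines meets all of them. Following its lines down the tree, we reach a sequence avoided by no member of $\mathcal H$. So this set is a cover.

Let $\Lambda$ be the set of lines occurring in $\mathcal H_0$. If $T$ is a cover with at most four lines, then $T\cap\Lambda$ is also a cover.

b) *Active pairs.* Call *active* a cover of two lines that meets every cover of at most four lines. Active pairs lie in $\Lambda$, are determined by $\mathcal H_0$, and intersect pairwise.

Suppose that there are active pairs and that they have no common line. Then they are the three pairs of a set of three lines. The function $f$ vanishes through every crossing of these lines. By hypothesis, some rectangle $r$ avoiding them has $D_rf\ne0$. By Lemma 4, $D_rf$ is constantly $1$ or constantly $-1$ on the permutations without a crossing. So $f_{r^-}$ or $f_{r^+}$ is identically zero. The four lines of $r$ then form a cover avoiding an active pair, a contradiction.

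Hence we can choose a line $Z\in\Lambda$ belonging to every active pair.

c) *Signatures.* Choose $R$ outside $\Lambda$. The *signature* of $f$ consists of $\mathcal H_0$, $Z$, $R$ and the functions $D_rf$ for all $r\subseteq\Lambda\cup R$. By Lemma 1a there are $2^{O(n)}$ signatures.

For $(r,s)\in\mathcal H_0$, the signature gives the differences between the four functions $f_{r^\pm\cup s^\pm}$. At each point their values are 0 or 1 and are not all equal, because $D_rD_sf\ne0$. So the signature determines these four functions themselves.

d) *Functions with the same signature.* Let $g$ be the difference of two such functions and let $(r,s)$ be anchored. We claim that $D_rD_sg=0$, unless $r$ and $s$ each contain one line of $\Lambda$ and these two lines form an active pair.

If $r$ has two lines in $\Lambda$, then $r\subseteq\Lambda\cup R$ and $D_rg=0$. The same holds for $s$. Otherwise $T=(r\cup s)\cap\Lambda$ has at most one line in each rectangle, and we distinguish three cases.

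- If $T$ avoids a member of $\mathcal H_0$, so does $(r,s)$, and $D_rD_sg=0$ by c).
- If $T$ avoids a cover $T'$ of at most four lines, then $(r,s)$ avoids $T'\cap\Lambda$, which is a cover of both functions. Again $D_rD_sg=0$.
- In the remaining case $T$ is an active pair.

This proves the claim. By Lemma 3a, $D_rD_sg=0$ whenever $(r,s)$ avoids $Z$, and also whenever $r$ avoids $\Lambda$.

The first fact shows that $g_e$ is linear for every cell $e$ of $Z$. The second shows that $D_rg$ is constant when $r$ avoids $\Lambda$, and this constant is zero by c). So $g$ depends only on $\Lambda$.

e) Fix a signature and a cell $e$ of $Z$. By d) and reducedness, Lemma 5 applies to the possible functions $f_e$. There are $O(n)$ of them. The $n$ functions $f_e$ determine $f$, so the total is $2^{O(n)}O(n)^n=O(n)^n$. □

**LEMMA 7.**
There are $O(n)^{3n}$ reduced functions depending only on two given rows and one given column.

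PROOF.
Take rows 1, 2 and column $n$. The functions $f_{(1,n)}$ and $f_{(2,n)}$ depend on one row, so they vanish by Lemma 1b. Otherwise write $f(u,v,w)$, where $u,v<n$ are the columns of rows 1, 2 and $w\ge3$ is the row of column $n$.

The second differences in $(u,v)$ do not depend on $w$. By Lemma 2, $f=a(u,v)+b(v,w)+c(u,w)$, with $a=f(\cdot,\cdot,3)$ and $b,c$ integer. Summing over $w$ and using reducedness gives

$$0\le(n-2)a(u,v)+p(u)+q(v)<n-2$$

for integer functions $p,q$. So the residues of $p,q$ modulo $n-2$ determine $a$ up to a function $\phi(u)+\psi(v)$. There are at most $n^{2n}$ choices of residues. For each of them, Lemma 5 leaves $O(n)$ choices for each $f_{(w,n)}$. □

For three rows, the sum over $w$ must omit $u$ and $v$. The same argument then leaves some entries of $a$ undetermined, and we must describe them at an additional cost of only $2^{O(n)}$.

**LEMMA 8.**
There are $O(n)^{3n}$ reduced functions depending only on rows 1, 2, 3.

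PROOF.
a) *A bounded integer representation.* Average $f$ over the permutations with given $u,v,w$. The average of each monomial is a sum of functions of two of these variables, because a column $k$ is free exactly when $1-[u=k]-[v=k]-[w=k]$ equals 1. Hence

$$f(u,v,w)=a(u,v)+b(v,w)+c(u,w).$$

The second differences of $a,b,c$ are second differences of $f$, so they are bounded integers. By Lemma 2 we can make $a,b,c$ bounded and integer, leaving a remainder $U(u)+V(v)+W(w)$. This remainder is bounded and integer, and therefore so are all differences of $U$, of $V$ and of $W$. After shifting constants we can absorb it into $a,b,c$.

Thus $a,b,c$ are bounded and integer. Put $b(v,v)=c(u,u)=0$. Once $a$ is given, Lemma 5 leaves $O(n)$ choices for each $f_{(3,w)}$. It remains to prove that $a$ has $O(n)^{2n}$ possibilities.

b) *Potentials.* Put $p(u)=\sum_wc(u,w)$ and $q(v)=\sum_wb(v,w)$. These are integers of size $O(n)$. For a constant $K$ and all $u\ne v$,

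$$\Big|\,na(u,v)+p(u)+q(v)-\sum_{w\ne u,v}f(u,v,w)\Big|\le K .$$

Call $(u,v)$ *close* if $p(u)+q(v)$ is within $K$ of a multiple of $n$. If $(u,v)$ is not close, then $0<na+p+q<n$, which determines $a(u,v)$. If it is close, $f(u,v,\cdot)$ takes one value $\varepsilon(u,v)\in\{0,1\}$ with at most $2K$ exceptions, and $p,q,\varepsilon$ determine $a(u,v)$.

Group the $u$ into classes according to $p(u)$ modulo $n$, and the $v$ according to $q(v)$ modulo $n$. A *block* is a product $A\times B$ of two classes whose couples are close. Each class occurs in at most $2K+1$ blocks, so the sum of $|A|+|B|$ over the blocks is $O(n)$.

The blocks with $|A|\le2$ or $|B|\le2$ contain $O(n)$ couples in all, and we record $\varepsilon$ on them directly. From now on we consider only the other blocks and their classes.

c) *Deviations.* Fix a representative in each class, denoted $u_0\in A$ or $v_0\in B$. For $u\in A$, choose $v\notin\{u,u_0\}$ close to both. Comparing $f(u,v,\cdot)$ with $f(u_0,v,\cdot)$ gives

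$$c(u,\cdot)-c(u_0,\cdot)=\text{constant}+\delta_u,$$

where $\delta_u$ is bounded, integer, and has at most $K'=4K+3$ non-zero values. Define $\delta'_v$ from $b$ in the same way.

Using one couple $u\ne v$ of a block, we see that $c(u_0,\cdot)+b(v_0,\cdot)$ is a constant plus a function $\delta_{AB}$ with bounded support. Comparing the values taken at almost all $w$, we obtain

$$f(u,v,w)=\varepsilon(u,v)+\delta_u(w)+\delta'_v(w)+\delta_{AB}(w)$$

for distinct $u\in A$, $v\in B$ and $w$. Since $f$ is non-negative and reduced,

$$\varepsilon(u,v)=1\iff\delta_u(w)+\delta'_v(w)+\delta_{AB}(w)<0\ \text{ for some }w\notin\{u,v\}.\tag{3}$$

d) *Positive deviations use few columns.* Let $S_A$ be the set of $w$ such that $\delta_u(w)>0$ for some $u\in A\setminus\{w\}$. For each $w\in S_A$ choose such a $u(w)$. By reducedness, choose also $v(w)$ with $f(u(w),v(w),w)=0$.

Draw an arc $w\to w'$ in $S_A$ if $\delta_{u(w)}(w')\ne0$, or $w'\in\{u(w),v(w)\}$, or $u(w')=v(w)$. The out-degrees are at most $2K'+2$. If $|S_A|>4K'+5$, two distinct elements $w,w'$ are joined by no arc. Put $u=u(w)$, $u'=u(w')$ and $v=v(w)$. Each of the four triples below then has distinct entries, and

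$$f(u,v,w)+f(u',v,w')-f(u,v,w')-f(u',v,w)=\delta_u(w)+\delta_{u'}(w')\ge2 .$$

This contradicts $f(u,v,w)=0$. So $|S_A|\le4K'+5$, and the same holds for the analogous set $S_B$.

e) *Description of $\varepsilon$.* Let $T_A$ be the union of the sets $S_A\cup S_B\cup\operatorname{supp}\delta_{AB}$ over the blocks in which $A$ occurs. Define $T_B$ likewise. These sets have bounded size. For $u\in A$ and $v\in B$ put

$$N_u=\{w\notin T_A\cup\{u\}:\delta_u(w)<0\},\qquad N'_v=\{w\notin T_B\cup\{v\}:\delta'_v(w)<0\}.$$

These sets do not depend on the block. If $w\in N_u\setminus\{v\}$, then $\delta'_v(w)\le0$ and $\delta_{AB}(w)=0$, so the sum in (3) is negative. The same holds for $w\in N'_v\setminus\{u\}$. Consequently $\varepsilon(u,v)=1$ if and only if one of the following conditions holds:

- (i) the sum in (3) is negative for some $w\in(T_A\cup T_B)\setminus\{u,v\}$;
- (ii) $N_u\not\subseteq\{v\}$;
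- (iii) $N'_v\not\subseteq\{u\}$.

In a given block, (i) involves $u$ only through the restriction of $\delta_u$ to $T_A\cup T_B$ and through $\{u\}\cap(T_A\cup T_B)$. The same is true for $v$. So the truth table of (i) has a bounded number of distinct rows and columns. This leaves $2^{O(|A|+|B|)}$ tables for the block, and $2^{O(n)}$ choices for all blocks together.

Say that $u$ *points to* $v$ if $N_u=\{v\}$ and $(u,v)$ is close. Condition (ii) is known in all blocks once we know whether $N_u$ is empty and where $u$ points, if anywhere. Define the pointers of the $v$ in the same way. Thus the potentials and pointers determine $a$ up to $2^{O(n)}$ choices.

f) *Counting potentials and pointers together.* The pointers form a graph with out-degrees at most 1 on $2n$ nodes, namely the $u$ and the $v$. A potential has $Q=O(n)$ possible values. By closeness, it has only $O(1)$ possible values once the potential of the node pointed to is known.

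Choose the set of nodes without a pointer and the set of the $t$ nodes on cycles, in at most $3^{2n}$ ways. A node without a pointer has $Q$ choices of potential. Any other node outside the cycles has at most $n$ choices of pointer.

On the cycles we choose a permutation of $t$ nodes and one potential per cycle. By the generating function of permutations by number of cycles, this can be done in at most

$$Q(Q+1)\cdots(Q+t-1)=O(n)^t$$

ways. All the remaining potentials have $O(1)$ choices each. The total is $O(n)^{2n}$, as required. □

**THEOREM 3.**
The polytope $P_n$ has $\Theta(n)^{3n}$ two-level facets. Among them, $\Theta(n)^n$ have a slack that is not determined by three lines.

PROOF.
Theorems 1 and 2 give the lower bounds. There are fewer than $n^4$ non-negativity facets, and their slacks depend on two rows. Every other two-level facet has a reduced slack. Lemma 6 counts those that are not determined by three lines. For each of the $O(n^3)$ sets of three lines, Lemma 7 or Lemma 8 applies after renumbering and, if necessary, transposition. □

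The upper bounds use only reducedness, so we also have the following.

**COROLLARY.**
There are $\Theta(n)^{3n}$ sets of permutations that have a quadratic indicator function and contain no coset $\{\sigma:\sigma(i)=j,\ \sigma(h)=k\}$ with $i\ne h$, $j\ne k$.

## 5. Conclusion

We have measured how far the facets of Billionnet, Elloumi and Faye can be extended while keeping a 0-1 slack:

- apart from non-negativity, they are the case $m=2$ of a circular family containing $\Theta(n)^{3n}$ facets, and no family of two-level facets is larger by more than an exponential factor;
- the use of three lines is forced for all but $\Theta(n)^n$ two-level facets, and the inequalities $J_\lambda$ attain this order.

These results do not list all the two-level facets, and they leave the exponential factors undetermined. We do not know whether almost all two-level facets are circular up to symmetry. The complexity of separating the circular inequalities is also left open.

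## References

P. Aurora, S.K. Mehta. *New facets of the QAP-polytope*. arXiv:1409.0667 (2014).

P. Aurora, H.R. Tiwary. *On the complexity of some facet-defining inequalities of the QAP-polytope*. arXiv:2010.06401 (2020).

A. Billionnet, S. Elloumi, A. Faye. *The quadratic assignment polytope*. Manuscript, CEDRIC.

A. Blanchard, S. Elloumi, A. Faye, N. Wicker. *Un algorithme de génération de coupes pour le problème de l'affectation quadratique*. INFOR 41 (2003) 35-49.

D. Collins, N. Gisin, N. Linden, S. Massar, S. Popescu. *Bell inequalities for arbitrarily high-dimensional systems*. Physical Review Letters 88 (2002) 040404.

N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, M. Vinyals. *Complexity measures on the symmetric group and beyond*. Innovations in Theoretical Computer Science (2021).

J. Egerváry. *Matrixok kombinatorius tulajdonságairól*. Matematikai és Fizikai Lapok 38 (1931) 16-28.

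D. Ellis, E. Friedgut, H. Pilpel. *Intersecting families of permutations*. Journal of the American Mathematical Society 24 (2011) 649-682.

Y. Filmus. *A comment on Intersecting Families of Permutations*. arXiv:1706.10146 (2017).

É. Ghys. *Groupes d'homéomorphismes du cercle et cohomologie bornée*. Contemporary Mathematics 58, part III (1987) 81-106.

M. Jünger, V. Kaibel. *Box-inequalities for quadratic assignment polytopes*. Mathematical Programming 91 (2001) 175-197.

M. Padberg, M.P. Rijal. *Location, scheduling, design and integer programming*. Kluwer (1996).

A. Schrijver. *Combinatorial optimization: polyhedra and efficiency*. Springer (2003).

S. Zohren, R.D. Gill. *Maximal violation of the Collins-Gisin-Linden-Massar-Popescu inequality for infinite dimensional states*. Physical Review Letters 100 (2008) 120406.
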